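# Existence and Size of Uniform Interpolants for Ontologies with Role Inclusions and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\mathcal{ALC}$ ontologies, it is known how to decide whether a uniform interpolant exists and how large it can be. With role inclusions, or when number restrictions have to be eliminated, uniform interpolants can be of non-elementary size and the known decision procedure no longer applies. We show that uniform interpolant existence for $\mathcal{ALCHQ}$ ontologies is nevertheless 2ExpTime-complete, whether the interpolant is to be written in $\mathcal{ALC}$, $\mathcal{ALCH}$, $\mathcal{ALCQ}$, or $\mathcal{ALCHQ}$. The same holds for conservative extensions in these logics. For interpolants in $\mathcal{ALC}$ or $\mathcal{ALCH}$, we show that the worst-case size is a tower of exponentials of double exponential height, and we also decide existence when auxiliary concept names are admitted.

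## 1. Introduction

A uniform interpolant of an ontology $\mathcal O$ for a signature $\Sigma$ is a finite ontology over $\Sigma$ with the same $\Sigma$-consequences as $\mathcal O$. Computing it is known as *forgetting* the symbols outside $\Sigma$, and is used in ontology reuse, information hiding, summarization, and abduction [1]. Uniform interpolants need not exist, so the first questions are whether their existence is decidable and how large they get. For the description logic (DL) $\mathcal{ALC}$, Lutz and Wolter [2] answered both: existence is 2ExpTime-complete, and the worst-case size is triple exponential. The related problem of recognizing conservative extensions is 2ExpTime-complete for $\mathcal{ALC}$ and $\mathcal{ALCQI}$ [3, 4].

Much less is known about role inclusions. There are forgetting calculi for $\mathcal{ALCH}$ and $\mathcal{SHQ}$ [5, 6], but to our knowledge no procedure that decides existence; the survey [1] records such procedures for $\mathcal{EL}$ and $\mathcal{ALC}$. The difficulty was isolated by Jung, Kołodziejski, and Wolter [7]. Under $r\sqsubseteq s$ and $r\sqsubseteq s'$, the concept $\exists r.\top$ forces some $s$-successor to be bisimilar to some $s'$-successor, and no concept over $s,s'$ can say this. The concept $(\le 1\ s.\top)$ has a similar effect if the interpolant must not count. They deduce that depth restricted uniform interpolants of concepts can be non-elementary, and remark that this carries over to $\mathcal{ALCH}$ ontologies. With nominals, which force successors to be bisimilar as well, the same authors prove the existence of uniform interpolants of concepts undecidable [8]. Strongest counting-free consequences of graded modal formulas are studied in [9], in a setting where no symbols are forgotten.

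This paper shows that role inclusions and counting leave the complexity of existence unchanged, despite their effect on size. Let $\mathcal L$ be any of $\mathcal{ALC}$, $\mathcal{ALCH}$, $\mathcal{ALCQ}$, and $\mathcal{ALCHQ}$.

- It is 2ExpTime-complete to decide whether an $\mathcal{ALCHQ}$ ontology has a uniform interpolant in $\mathcal L$. If it has one, then double exponential role depth suffices (Theorems 4 and 5).
- The resulting size bound is a tower of double exponential height. For $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCH}\}$ this is optimal, already for $\mathcal{ALCH}$ inputs and for $\mathcal{ALCQ}$ inputs (Theorem 3).
- Conservative extensions in $\mathcal L$ are 2ExpTime-complete. So is the existence of the uniform interpolants of concepts from [7] when the depth restriction is lifted (Theorem 13).
- For $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCH}\}$, existence remains 2ExpTime-complete if the interpolant may use auxiliary concept names (Theorem 14).

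To explain the proof, call the set of types that a $\Sigma$-structure can take in models of $\mathcal O$ its *profile*. Profiles are the extension sets of [2]. From that paper we also take a locality criterion and the idea of pumping on pairs of profiles. In $\mathcal{ALC}$, the profile of an element is determined by its label and the profiles of its successors. In our case it also depends on which successors are indistinguishable, and pumping can change that.

Our main step is to show that a failure of locality can always be confined to a single path. For this we use mosaic elimination [7, 9, 10] to find one structure that carries all types compatible with a given description of bounded depth. Substituting these structures one at a time can only enlarge profiles, so one substitution is decisive. Existence then becomes a reachability problem in a graph of double exponential size. To compute the graph, we count the structures of each profile up to a threshold. This idea comes from tree automata with equality tests between siblings [11, 12, 13], and Theorem 14 is an analogue of the regularity test for such automata [14].

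## 2. Preliminaries

We use standard DL syntax and semantics [15]. $\mathcal{ALCHQ}$ concepts are built from $\top$ and concept names using $\neg$, $\sqcap$, and *restrictions* $(\ge \ell\ r.C)$, where $\ell\ge1$ is coded in binary. The usual abbreviations apply. An ontology is a finite set of concept inclusions (CIs) and role inclusions (RIs). Dropping $\mathcal H$ forbids RIs, and dropping $\mathcal Q$ allows only $\ell=1$. Throughout, $\mathcal L$ is one of the four resulting logics, and $\mathcal L$ *counts* if it has $\mathcal Q$. A signature $\Sigma$ is a finite set of concept and role names. An *$\mathcal L(\Sigma)$ inclusion* is a CI or RI of $\mathcal L$ over $\Sigma$. We put $\mathrm{Tower}(0)=1$ and $\mathrm{Tower}(k+1)=2^{\mathrm{Tower}(k)}$.

Concept satisfiability under $\mathcal{ALCHQ}$ ontologies is in ExpTime [16]. So is entailment of RIs, since $r\sqsubseteq s$ is entailed iff $\exists r.A\sqcap\forall s.\neg A$ is unsatisfiable for a fresh $A$. We also use the well-known finite model property of $\mathcal{ALCHQ}$. An interpretation is *tree-shaped* if the union of its roles is a directed tree; an edge may belong to several roles.

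We study the following notions.

- A *uniform $\mathcal L(\Sigma)$ interpolant of $\mathcal O$* is an $\mathcal L$ ontology over $\Sigma$ that entails the same $\mathcal L(\Sigma)$ inclusions as $\mathcal O$. A uniform interpolant *with definers* may in addition use concept names outside $\Sigma$.
- $\mathcal O_1$ *$\mathcal L(\Sigma)$-entails* $\mathcal O_2$ if it entails every $\mathcal L(\Sigma)$ inclusion that $\mathcal O_2$ entails. If $\mathcal O_1\subseteq\mathcal O_2$ are $\mathcal L$ ontologies and $\Sigma$ is the signature of $\mathcal O_1$, this says that $\mathcal O_2$ is a *conservative extension* of $\mathcal O_1$.
- A *uniform $\mathcal L(\Sigma)$ interpolant of a concept $C_0$ under $\mathcal O$* is an $\mathcal L(\Sigma)$ concept $U$ such that $\mathcal O\models C_0\sqsubseteq U$, and $\mathcal O\models U\sqsubseteq E$ for all $\mathcal L(\Sigma)$ concepts $E$ with $\mathcal O\models C_0\sqsubseteq E$.

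## 3. Lower Bounds

We begin with two obstacles to uniform interpolation that do not arise in $\mathcal{ALC}$.

**Example 1.** Let $\Sigma=\{A,s,s'\}$.

(a) The ontology $\{A\sqsubseteq\exists r.\top,\ r\sqsubseteq s,\ r\sqsubseteq s'\}$ entails $A\sqcap\forall s.C\sqsubseteq\exists s'.C$ for all $C$. CIs of role depth $d$ cannot tell whether two successors that agree up to depth $d$ are bisimilar, so there is no uniform $\mathcal{ALCH}(\Sigma)$ interpolant. If we add $A\sqsubseteq\forall s.(\forall s.\bot\sqcap\forall s'.\bot)$, only finitely many bisimilarity classes remain for the common successor, and a uniform interpolant can list them.

(b) The ontology $\{s\sqsubseteq s',\ A\sqsubseteq\exists s'.B\sqcap\forall s.\neg B\}$ has the uniform $\mathcal{ALCH}(\Sigma)$ interpolant $\{s\sqsubseteq s',\ A\sqsubseteq\exists s'.\top\}$. It has none in $\mathcal{ALCHQ}$, because the consequences $A\sqcap(\ge\ell\ s.\top)\sqsubseteq(\ge\ell+1\ s'.\top)$ require unbounded numbers.

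Both of our lower bounds use hidden symbols to search for a defect in a visible structure, as in [2, 3]. Let $\Sigma$ contain a concept name $G$ and a role name $s$. A *checker* is a nondeterministic automaton that walks along an $s$-path and whose states are bit strings. It is given by concepts $\mathsf{Init}$, $\mathsf{Stop}$, and $\mathsf{Next}$. These are Boolean combinations of $\mathcal{ALC}(\Sigma)$ concepts, which test the current element, and of fresh names $X_i$ for the bits of the current state. The concept $\mathsf{Next}$ also uses fresh names $Y_i$ for the bits of the next state. We require that $G$ implies $\mathsf{Stop}$. A run is *successful* if it is infinite or ends where $\mathsf{Stop}$ holds.

Let $N$ be another fresh name. For a concept $E$ without $N,X_i,Y_i$, the ontology $\mathsf{Chk}(E)$ consists of
$$G\sqsubseteq E\sqcup\exists s.(N\sqcap\mathsf{Init}),\qquad N\sqcap\neg\mathsf{Stop}\sqsubseteq\mathsf{Next}\sqcap\exists s.N,$$
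and, for every $i$,
$$N\sqcap\neg\mathsf{Stop}\sqsubseteq(Y_i\to\forall s.(N\to X_i))\sqcap(\neg Y_i\to\forall s.(N\to\neg X_i)).$$

**Lemma 2.** *In a model of $\mathsf{Chk}(E)$, every element of $G\sqcap\neg E$ has an $s$-successor with a successful run. Conversely, every tree-shaped interpretation with this property becomes a model after reinterpreting $N,X_i,Y_i$.*

*Proof.* The first claim is immediate. For the second, choose one such run for each element of $G\sqcap\neg E$ and end it at its first element in $G$, if there is one. An element can only lie on the run chosen for its nearest proper ancestor in $G$. Hence the runs are disjoint, and a non-final element of a run has exactly one successor that lies on any run. Interpret $N$ as the union of the runs and $X_i,Y_i$ according to their states. ∎

**Theorem 3.** *Let $\Sigma=\{A,G,s,s'\}$ and $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCH}\}$. For every $n\ge1$, there is an $\mathcal{ALCH}$ ontology of size polynomial in $n$ that has a uniform $\mathcal L(\Sigma)$ interpolant, but none with fewer than $\mathrm{Tower}(2^{2^n})$ distinct subconcepts. There is also such an $\mathcal{ALCQ}$ ontology.*

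*Proof.* Write each of the numbers $0,\dots,2^{2^n}-1$ as a block of $2^n$ bits, least significant bit first, and let $w$ be the concatenation of these blocks. Call an element *tame* if no $s$-path from it meets $G$ or $\exists s'.\top$, and every finite such path spells a prefix of $w$. Here elements in $A$ are read as $1$ and all others as $0$.

There is a checker of polynomial size that succeeds exactly from the elements that are not tame. It maintains the position in the current block. It also records whether this is the first block, whether all earlier bits of the block are $1$, and whether a block of ones has been completed. At one element of its choice, it stores the position and the bit that incrementing prescribes for this position in the next block. It stops on seeing $G$, $\exists s'.\top$, a $1$ in the first block, an element after a block of ones, or a violation of the stored prediction.

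The two ontologies are
$$\mathcal O^H=\mathsf{Chk}(\exists r.\top)\cup\{r\sqsubseteq s,\ r\sqsubseteq s'\}\qquad\text{and}\qquad\mathcal O^Q=\mathsf{Chk}((\le1\ s.\top)).$$
Neither entails a non-trivial RI over $\Sigma$.

Up to $\Sigma$-bisimilarity, tame elements are roots of finite trees. There is one possible subtree at the last position of $w$, and at every earlier position one may choose any set of subtrees for the next position. So there are $\mathrm{Tower}(|w|-1)$ tame trees $y$. Each is characterized up to $\Sigma$-bisimilarity by an $\mathcal{ALC}(\Sigma)$ concept $\chi_y$. Let $\mathcal V$ consist of
$$G\sqsubseteq\Big(\exists s.\neg\bigsqcup_y\chi_y\Big)\sqcup\bigsqcup_y E_y,$$
where $E_y=\exists s.\chi_y\sqcap\exists s'.\chi_y$ for $\mathcal O^H$, and $E_y=\forall s.\chi_y$ for $\mathcal O^Q$.

By Lemma 2, the ontology entails $\mathcal V$. Conversely, take a model of $\mathcal V$, factor it by $\Sigma$-bisimilarity, and unravel it, keeping all roles between two elements on one edge. Interpret $r$ as $s\cap s'$. By Lemma 2, the result expands to a model of the ontology. Thus $\mathcal V$ is a uniform interpolant.

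Suppose that a uniform interpolant $\mathcal V'$ has fewer than $\mathrm{Tower}(|w|-2)$ subconcepts. We apply the pigeonhole argument of [7]. The roots of two different tame trees $y,y'$ agree on all these subconcepts. Take a new root in $G$ with $s$-successor $y$, and attach $y'$ by $s'$ in the case of $\mathcal O^H$ and by $s$ in the case of $\mathcal O^Q$. This interpretation violates $\mathcal V$. With a copy of $y$ in place of $y'$, it would satisfy $\mathcal V$ and hence $\mathcal V'$. The tree $y'$ satisfies $\mathcal V'$ too, and the exchange affects no subconcept of $\mathcal V'$ at the root. So the interpretation satisfies $\mathcal V'$, a contradiction. Finally, $|w|-2\ge2^{2^n}$. ∎

For $\mathcal L=\mathcal{ALC}$, the first two of the following bounds are known [2, 3]. We give one reduction that covers all cases.

**Theorem 4.** *For every $\mathcal L$, the following problems are 2ExpTime-hard, already for $\mathcal{ALC}$ inputs: existence of uniform $\mathcal L(\Sigma)$ interpolants of ontologies, conservative extension in $\mathcal L$, and existence of uniform $\mathcal L(\Sigma)$ interpolants of concepts under ontologies.*

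*Proof.* Fix an exponentially space bounded alternating Turing machine with a 2ExpTime-hard word problem [17]. We may assume that all its computation paths are finite and that non-halting configurations have two successors. Given an input, call an element a *certificate* if

- no $s$-path from it meets $G$;
- every maximal $s$-path from it spells a word $c_0d_1c_1\cdots d_jc_j$, where $c_0$ is the initial configuration, $d_i\in\{1,2\}$, $c_i$ is the $d_i$-th successor of $c_{i-1}$, and $c_j$ is accepting and halting;
- wherever a universal configuration ends, both $1$ and $2$ occur at $s$-successors.

A certificate exists iff the input is accepted, and then there is one that is a finite tree. A checker of polynomial size succeeds exactly from the elements that are not certificates. It uses a position counter to test the format and $c_0$. To detect a wrong transition, it guesses a tape cell and stores its position and neighborhood. The remaining conditions are tests of role depth at most one.

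Let $\Sigma$ consist of the letters, $G$, $s$, and a role name $u$, and put
$$\mathcal O=\mathsf{Chk}(\forall s.\bot\sqcup Z)\cup\{Z\sqsubseteq\exists u.Z\}.$$
If the input is rejected, then every tree-shaped $\Sigma$-interpretation expands to a model by Lemma 2. So $\emptyset$ is a uniform interpolant.

If the input is accepted, let $\chi$ characterize a finite certificate up to $\Sigma$-bisimilarity. Then $\mathcal O$ entails
$$G\sqcap\exists s.\top\sqcap\forall s.\chi\sqsubseteq(\exists u.)^{d+1}\top\qquad\text{for all }d.$$
For $d\le\omega$, let $\mathcal I_d$ have a root in $G$, this certificate as its $s$-successor, and a $u$-path of length $d$ from the root. Both $\mathcal I_\omega$ and all proper subtrees of $\mathcal I_d$ expand to models of $\mathcal O$. For finite $d$, therefore, $\mathcal I_d$ satisfies all $\Sigma$-consequences of role depth at most $d$, but violates the displayed CI. So there is no uniform interpolant.

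This also shows that adding $\mathcal O$ to a set of tautologies with signature $\Sigma$ is conservative iff the input is rejected. For concepts, remove the CI for $G$ and let $C_0$ be its right-hand side. In the rejecting case, $\top$ is a uniform interpolant. In the accepting case, $\mathcal I_d$ and $\mathcal I_\omega$ rule out one of role depth $d$. ∎

## 4. Upper Bounds

By Theorem 3, an elementary decision procedure cannot write down the interpolant. Our main result is that there is such a procedure all the same.

**Theorem 5.** *Let $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCH},\mathcal{ALCQ},\mathcal{ALCHQ}\}$. Given an $\mathcal{ALCHQ}$ ontology $\mathcal O$ and a signature $\Sigma$ of total size $n$, one can decide in time $2^{2^{\mathrm{poly}(n)}}$ whether $\mathcal O$ has a uniform $\mathcal L(\Sigma)$ interpolant. If so, one can compute one that has role depth $2^{2^{\mathrm{poly}(n)}}$, numbers bounded by $2^{\mathrm{poly}(n)}$, and size at most $\mathrm{Tower}(2^{2^{\mathrm{poly}(n)}})$.*

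Fix $\mathcal L$, $\mathcal O$, and $\Sigma$. Let $p$ be the number of role names in $\Sigma$. Let $\mathcal R$ be the set of RIs over $\Sigma$ entailed by $\mathcal O$ if $\mathcal L$ has RIs, and $\mathcal R=\emptyset$ otherwise.

### Points

If $\mathcal L$ counts, then $\#X\in\mathbb N\cup\{\omega\}$ is the cardinality of a set or multiset $X$, with $\omega$ for all infinite $X$. Otherwise, $\#X\in\{0,1\}$ only records whether $X$ is non-empty, and we calculate with $1+1=1$. A *weight* is a vector $v$ of such values, indexed by the role names in $\Sigma$, such that $v(s)\le v(s')$ for all $s\sqsubseteq s'$ in $\mathcal R$. Two weights *agree up to $g$* if in each coordinate they are equal or both at least $g$.

In a model of $\mathcal R$, the *label* of an element $e$ is the set of concept names from $\Sigma$ that it satisfies. The weight from $e$ into a set $c$ has the coordinates $\#\{e'\in c\mid e'\text{ is an }s\text{-successor of }e\}$.

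A *graph* consists of finitely many nodes $x$ with labels $\lambda(x)$ and weights $\rho_x(y)$. It stands for the model of $\mathcal R$ whose elements are the pairs $(x,i)$ with $i\in\mathbb N$. Here $(x,i)$ has label $\lambda(x)$, and it has $(y,j)$ as an $s$-successor iff $j<\rho_x(y)(s)$. All $(x,i)$ satisfy the same concepts, and we say that $x$ satisfies them. Conversely, a finite model of $\mathcal R$ can be read as a graph with coordinates in $\{0,1\}$.

Write $e\equiv e'$ if $e$ and $e'$ satisfy the same $\mathcal L(\Sigma)$ concepts. Write $e\equiv_{k,g}e'$ if they agree on those with role depth at most $k$ and numbers at most $g$. The relation $\equiv_{k,g}$ has finitely many classes, each defined by such a concept. As usual,

> (E) $e\equiv_{k+1,g}e'$ iff $e$ and $e'$ have the same label and their weights into each $\equiv_{k,g}$-class agree up to $g$.

A *point* is an $\equiv$-class of nodes of graphs. By (E), applied with large $k$ and $g$, a point $x$ has a well-defined label $\lambda(x)$ and a well-defined weight $\rho_x(y)$ into every point $y$, and it is determined by these data. Its *children* are the $y$ with $\rho_x(y)\ne0$. A point and its descendants form a graph. Conversely, any label and any finite set of weighted children define a point.

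For a map $\sigma$ from the children of $x$ to points, let $x\sigma$ be the point obtained by replacing each child $y$ with $\sigma(y)$ and adding up the weights of children that become equal. By (E),
$$\sigma(y)\equiv_{k,g}y\text{ for all children }y\quad\Longrightarrow\quad x\sigma\equiv_{k+1,g}x.\tag{1}$$

We also need to round large numbers. For $g\ge2$ and a weight $v$, let $i\ge1$ be least such that no coordinate of $v$ lies in $[g^i,g^{i+1})$. Then $\mathrm{rd}_g(v)$ results from $v$ by replacing all coordinates $\ge g^{i+1}$ with $\omega$. Since $i\le p+1$, weights that agree up to
$$\hat g=g^{p+2}$$
have the same rounding. If $\mathcal L$ does not count, rounding has no effect.

### Profiles

Let $\mathsf{sub}$ consist of the subconcepts of $\mathcal O$ and the concept names in $\Sigma$. The *type* of an element of a model of $\mathcal O$ is the set of members of $\mathsf{sub}$ that it satisfies. The set $\mathsf{Tp}$ of all types can be computed in exponential time.

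The *profile* $\mathsf{pr}(x)$ of a point $x$ is the set of types of elements $e\equiv x$ in models of $\mathcal O$. We define $\mathsf{pr}_{k,g}(x)$ in the same way from $\equiv_{k,g}$. A point is *admissible* if its profile is non-empty. It is a *candidate* if all its children are admissible.

We next describe how a profile depends on the children. A *kind* is a pair $(h,t')$, where $t'$ is a type and $h$ is a non-empty set of role names from $\mathcal O$ and $\Sigma$ that is closed under the RIs in $\mathcal O$. It is *visible* if $h\cap\Sigma\neq\emptyset$. A restriction $(\ge\ell\ r.C)$ *counts* the kind if $r\in h$ and $C\in t'$.

A *frame* $F=(\lambda;(v_i,Q_i)_{i\in I})$ consists of a label and a finite family of non-zero weights $v_i$ and sets $Q_i\subseteq\mathsf{Tp}$. A *witness* for a type $t$ over $F$ consists of a multiset of invisible kinds and, for each $i\in I$, a multiset $\mu_i$ of visible kinds with types in $Q_i$. Multiplicities are in $\mathbb N\cup\{\omega\}$, and we require:

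- **(Label)** the concept names from $\Sigma$ in $t$ are those in $\lambda$;
- **(Weight)** $\#\{(h,t')\in\mu_i\mid s\in h\}=v_i(s)$ for all $i\in I$ and all role names $s\in\Sigma$;
- **(Count)** a restriction $(\ge\ell\ r.C)\in\mathsf{sub}$ is in $t$ iff it counts at least $\ell$ members of all the multisets together.

Let $\mathsf{step}(F)$ be the set of types that have a witness over $F$. Let $m$ be one plus the sum of the numbers of the restrictions in $\mathsf{sub}$, let $K$ be the number of kinds, and put
$$\beta=m\,|\mathsf{Tp}|,\qquad\theta=2\beta+2,\qquad g_0=m+K+1,\qquad M=2^{|\mathsf{Tp}|}.$$
The first three are exponential in $n$, and $M$ is double exponential.

In a witness, a multiplicity that exceeds $m$ and all finite coordinates in $F$ can be replaced by $\omega$. Hence exhaustive search computes $\mathsf{step}(F)$ in double exponential time, provided that $|I|$ is exponential and the finite coordinates are at most double exponential.

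**Lemma 6.** *Let $F$ be a frame with index set $I$.*

*(a) Enlarging the $Q_i$ can only enlarge $\mathsf{step}(F)$. So can merging indices with the same $Q_i$ and adding their weights.*

*(b) For $g\ge g_0$, replacing some $v_i$ with $\mathrm{rd}_g(v_i)$ can only enlarge $\mathsf{step}(F)$.*

*(c) There is a set $I_0\subseteq I$ of size at most $\beta$, called a kernel, such that restricting $F$ to any $J$ with $I_0\subseteq J\subseteq I$ preserves $\mathsf{step}(F)$.*

*Proof.* For (a), take unions of multisets.

For (b), let $[g^j,g^{j+1})$ be the interval used in the rounding, and let $v_i(s)\ge g^{j+1}$. In a witness, some kind $(h,t')$ with $s\in h$ has multiplicity at least $g^j$ in $\mu_i$. The coordinates of all roles in $h\cap\Sigma$ are then at least $g^j$, and so they are rounded to $\omega$. Every restriction that counts this kind already counts at least $m$ members. We may therefore raise its multiplicity to $\omega$. Do this for each such $s$.

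For (c), we select at most $m$ indices for each type $t$. If $t\in\mathsf{step}(F)$, fix a witness. For every $(\ge\ell\ r.C)\in t$, choose $\ell$ counted members and select the indices of the visible ones. Deleting other multisets $\mu_i$ leaves a witness.

Now let $t\notin\mathsf{step}(F)$. Call $i$ *harmless* if some $\mu_i$ with types in $Q_i$ satisfies (Weight) and has no member counted by a restriction in $\mathsf{sub}\setminus t$. Select $m$ indices that are not harmless, or all of them if there are fewer. Suppose that $t$ has a witness over the restriction of $F$ to $J$. The restrictions outside $t$ count fewer than $m$ members in total, so fewer than $m$ indices in $J$ fail to be harmless. By our selection, all indices outside $J$ are then harmless. Adding their multisets gives a witness over $F$, a contradiction. ∎

**Lemma 7.**

*(a) Suppose that sets of types $P(x)$ are assigned to the nodes of a graph such that $P(x)\subseteq\mathsf{step}(\lambda(x);(\rho_x(y),P(y))_y)$ for all $x$, where $y$ ranges over the nodes with $\rho_x(y)\neq0$. Then $P(x)\subseteq\mathsf{pr}(x)$ for all $x$.*

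*(b) Let $x$ be a point and $g\ge g_0$. Let $c$ range over the $\equiv_{k,\hat g}$-classes of its children, and let $v_c$ be the weight from $x$ into $c$. Then*
$$\mathsf{pr}_{k+1,\hat g}(x)\subseteq\mathsf{step}\big(\lambda(x);(\mathrm{rd}_g(v_c),\mathsf{pr}_{k,\hat g}(c))_c\big).$$

*(c) Every point $x$ satisfies $\mathsf{pr}_{k,g}(x)=\mathsf{pr}(x)$ for all sufficiently large $k$ and $g$. Moreover, with $y$ ranging over its children,*
$$\mathsf{pr}(x)=\mathsf{step}\big(\lambda(x);(\rho_x(y),\mathsf{pr}(y))_y\big).$$

*Proof.* (a) We build an interpretation from elements tagged $(x,t)$ with $t\in P(x)$. Such an element satisfies the concept names in $t$. It gets one new successor for each member $(h,t')$ of a witness for $t$, attached by the roles in $h$. If the member belongs to $\mu_y$, the successor is tagged $(y,t')$. If the member is invisible, the successor is an element of type $t'$ in a fresh copy of a model of $\mathcal O$. By (Count) and induction on concepts, every element has its intended type, so we obtain a model of $\mathcal O$. By (Label), (Weight), and another induction, an element tagged $(x,t)$ is $\equiv$-equivalent to $x$.

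(b) Let $e\equiv_{k+1,\hat g}x$ in a model of $\mathcal O$, and let $u_c$ be the weight from $e$ into $c$. By (E), all $\Sigma$-successors of $e$ lie in the classes $c$, and $\mathrm{rd}_g(u_c)=\mathrm{rd}_g(v_c)$. The kinds of the successors of $e$ form a witness for its type over $(\lambda(x);(u_c,\mathsf{pr}_{k,\hat g}(c))_c)$. Now apply Lemma 6(b).

(c) As $k$ and $g$ grow, $\mathsf{pr}_{k,g}(y)$ decreases to a set $P(y)\supseteq\mathsf{pr}(y)$. Consider the graph formed by $x$ and its descendants. Choose $k$ and $g\ge g_0$ so large that, on this graph, the limits are attained, distinct points are not $\equiv_{k,g}$-equivalent, and all finite coordinates are below $g$. Then (b) is the hypothesis of (a), so $P=\mathsf{pr}$ on the graph. This proves the first claim and the inclusion from left to right. For the other inclusion, add a fresh copy of $x$ to the graph, assign the right-hand side to it, and use (a). ∎

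By Lemma 7(c), children of admissible points are admissible. Together with Lemma 6, it also gives the following two properties.

> **(Monotonicity)** Replacing children by points with larger or equal profiles can only enlarge the profile of a point. So can applying $\mathrm{rd}_g$ with $g\ge g_0$ to a weight.
>
> **(Symmetry)** If $\sigma$ is injective and preserves profiles, then $\mathsf{pr}(x\sigma)=\mathsf{pr}(x)$.

Admissible points capture the $\Sigma$-consequences of $\mathcal O$, by the finite model property and the first claim of Lemma 7(c):

> (A) An $\mathcal L(\Sigma)$ concept is satisfiable under $\mathcal O$ iff it holds at an admissible point. Every other point satisfies some $\mathcal L(\Sigma)$ concept that is unsatisfiable under $\mathcal O$.

### Locality

Call $\mathcal O$ *$(d,g)$-local* if every candidate that is $\equiv_{d,g}$-equivalent to an admissible point is admissible. The next lemma is the counterpart of [2, Theorem 9].

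**Lemma 8.** *$\mathcal O$ has a uniform $\mathcal L(\Sigma)$ interpolant with role depth at most $d$ and numbers at most $g$ iff it is $(d,g)$-local. In this case, one can take $\mathcal V_{d,g}=\mathcal R\cup\{\top\sqsubseteq\bigsqcup_c\chi_c\}$, where $c$ ranges over the $\equiv_{d,g}$-classes of admissible points and $\chi_c$ defines $c$.*

*Proof.* Let $\mathcal V$ be such an interpolant. Its RIs are in $\mathcal R$, and its CIs hold at admissible points. Let $x$ be a candidate that is $\equiv_{d,g}$-equivalent to an admissible point. Then the CIs of $\mathcal V$ hold at $x$ and at all its descendants, so these form a model of $\mathcal V$. Hence every $\mathcal L(\Sigma)$ concept true at $x$ is satisfiable under $\mathcal O$. By (A), $x$ is admissible.

Conversely, let $\mathcal O$ be $(d,g)$-local. By (A), $\mathcal O\models\mathcal V_{d,g}$. Consider the points of a finite model of $\mathcal V_{d,g}$. For each such point $x$ and each $j$, we find an admissible $x_j$ with
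$$x_j\equiv_{d,g}x\qquad\text{and}\qquad x_j\equiv_{j,g'}x\ \text{ for all }g'.$$
The CI of $\mathcal V_{d,g}$ provides $x_0$. Obtain $x_{j+1}$ from $x$ by replacing each child $y$ with $y_j$. By (1), both equivalences hold. As $x_{j+1}$ is a candidate and $x_{j+1}\equiv_{d,g}x_0$, it is admissible. So every $\mathcal L(\Sigma)$ concept satisfiable under $\mathcal V_{d,g}$ is satisfiable under $\mathcal O$. ∎

We next construct points that carry all types compatible with a description of depth $M$. Without counting, this is the semantic content of the polyadic separators of [7]: types that cannot be separated within depth $M$ can be realized in mutually bisimilar elements.

**Lemma 9.** *In double exponential time, one can compute a set $B$ of admissible points, closed under children, together with their profiles, such that for every admissible $x$ there is $b\in B$ with $\mathsf{pr}_{M,\hat g_0}(x)\subseteq\mathsf{pr}(b)$.*

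*Proof.* Let $\mathcal M_0$ be the set of all *mosaics*, that is, non-empty sets of types. Let $\mathcal M_{k+1}$ consist of the mosaics $T$ with $T\subseteq\mathsf{step}(F)$ for some frame $F$ that has at most $\beta$ indices, sets $Q_i\in\mathcal M_k$, and finite coordinates below $\hat g_0$. The sequence decreases, so $\mathcal M_M=\mathcal M_{M+1}$. By induction on $k$, Lemmas 7(b) and 6(c) give $\mathsf{pr}_{k,\hat g_0}(x)\in\mathcal M_k$ for all admissible $x$.

Choose such a frame for every $T\in\mathcal M_M$. We make $\mathcal M_M$ a graph by giving $T$ the label of its frame and the weight $\sum_{Q_i=T'}v_i$ into $T'$. By Lemmas 6(a) and 7(a), the profile of the node $T$ contains $T$. Let $B$ be the set of points of this graph, computed by partition refinement. By Lemma 7(a,c), their profiles are the greatest fixpoint of $\mathsf{step}$ on $B$, which we compute by iteration. ∎

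For admissible $x$, let $\mathsf{top}_0(x)$ be such a point $b$, chosen to depend only on $\mathsf{pr}_{M,\hat g_0}(x)$. Now fix $g\ge g_0$. For a candidate $x$, obtain $\mathsf{top}_{k+1}(x)$ by first replacing each child $y$ with $\mathsf{top}_k(y)$ and then applying $\mathrm{rd}_g$ to every resulting weight. Whenever the terms are defined, we have
$$\mathsf{pr}(\mathsf{top}_k(x))\supseteq\mathsf{pr}(x),\qquad\mathsf{top}_k(x)\equiv_{k,g}x,\tag{2}$$
$$x\equiv_{k+M,\hat g}x'\quad\Longrightarrow\quad\mathsf{top}_k(x)=\mathsf{top}_k(x').\tag{3}$$
For $k=0$, these hold by the choice of $\mathsf{top}_0$, since a type determines the label. The inductive step for (2) follows from (Monotonicity) and (1), because rounding changes only coordinates above $g$. For (3), the map $\mathsf{top}_k$ is constant on $\equiv_{k+M,\hat g}$-classes by induction. By (E), the weights obtained from $x$ and $x'$ then agree up to $\hat g$, so their roundings are equal.

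Call two non-zero weights *interchangeable* if replacing one by the other at an index of a frame never changes $\mathsf{step}$. The zero weight is interchangeable only with itself. The following lemma is trivial if $\mathcal L$ does not count. The counting case is proved in the appendix.

**Lemma 10.** *One can compute an exponential $g_1\ge g_0$ and a double exponential $\Theta$ such that the following hold. Here $\mathrm{rd}=\mathrm{rd}_{g_1}$, and a weight is called small if its finite coordinates are at most $\Theta$.*

*(a) If $\mathrm{rd}(v)\ne v$, then for every $g$, the weight $v$ is interchangeable with some $v'\neq\mathrm{rd}(v)$ that agrees with $\mathrm{rd}(v)$ up to $g$.*

*(b) Any weights $v_1,\dots,v_4$ can be replaced by small weights, interchangeable with them, without changing which of the equations $v_i=v_j$, $\mathrm{rd}(v_i)=v_j$, and $v_1+v_2=v_3+v_4$ hold.*

*(c) A weight that is not small is interchangeable with $\theta$ different small weights.*

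### The Criterion

By a *pair* we mean an ordered pair of distinct candidates. Its profile is the pair of their profiles. A pair $(z,z')$ *extends* a pair $(x,x')$ of admissible points if $z$ and $z'$ have the same label, $\rho_z$ and $\rho_{z'}$ agree outside $\{x,x'\}$, and
$$\rho_z(x)+\rho_z(x')=\rho_{z'}(x)+\rho_{z'}(x').$$
In this case, $x\equiv_{k,g}x'$ implies $z\equiv_{k+1,g}z'$. We call $(z,z')$ a *rounding pair* if $z$ results from $z'$ by applying $\mathrm{rd}_{g_1}$ to one weight.

The directed graph $\mathcal G$ has the $M^2$ vertices $(Q,Q')$ with $Q,Q'\subseteq\mathsf{Tp}$. Whenever $(z,z')$ extends $(x,x')$, it has an edge from the profile of $(x,x')$ to the profile of $(z,z')$. A *rounding vertex* is the profile of a rounding pair. A vertex $(Q,\emptyset)$ with $Q\ne\emptyset$ is *critical*. Every vertex counts as reachable from itself.

An edge can be followed from *every* pair with the right profile. Indeed, let $(z,z')$ extend $(x,x')$, and let $(y,y')$ have the same profile as $(x,x')$. Since $x\ne x'$ and $y\neq y'$, some profile-preserving permutation $\sigma$ of the admissible points maps $x$ to $y$ and $x'$ to $y'$. Then $(z\sigma,z'\sigma)$ extends $(y,y')$, and by (Symmetry) it has the same profile as $(z,z')$.

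**Lemma 11.** *The following are equivalent:*

1. *$\mathcal O$ has a uniform $\mathcal L(\Sigma)$ interpolant;*
2. *no critical vertex of $\mathcal G$ is reachable from a cycle or from a rounding vertex;*
3. *$\mathcal O$ is $(M^2+M,\hat g_1)$-local.*

*Proof.* Lemma 8 gives $3\Rightarrow1$.

For $1\Rightarrow2$, assume that Condition 2 fails, and fix any $d$ and $g$. By Lemma 8, it suffices to find a pair with a critical profile whose points are $\equiv_{d,g}$-equivalent.

If a critical vertex is reachable from a cycle, then some walk of length greater than $d$ ends in it. Follow this walk from any pair that has its first vertex as profile. After one step, the two points have the same label. Every further step increases the depth to which they agree, so the last pair is as required.

If a critical vertex is reachable from a rounding vertex, take a rounding pair with that profile. By Lemma 10(a), we can change the unrounded weight so that the profiles are preserved and the two points are distinct but $\equiv_{k,g}$-equivalent for all $k$. Following the walk preserves this equivalence.

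For $2\Rightarrow3$, put $k=M^2$ and $g=g_1$. Suppose that $x$ is admissible, $x'$ is a candidate that is not admissible, and $x\equiv_{k+M,\hat g}x'$. By (2) and (3), the point $\mathsf{top}_k(x')=\mathsf{top}_k(x)$ is admissible. We transform $x'$ into $\mathsf{top}_k(x')$ by small moves.

Unravel $x'$ to depth $k$. This gives a finite tree whose nodes are the sequences $y_0\cdots y_j$ with $j\le k$ and $y_0=x'$, where each $y_{i+1}$ is a child of $y_i$. Every node carries a point as its *value*, initially $y_j$. We process the nodes one after another, children before parents.

- A node of depth $k$ takes one move, which changes its value to $\mathsf{top}_0(y_k)$.
- A node of smaller depth takes one move for each weight of its current value. The move applies $\mathrm{rd}_g$ to that weight.

After each move we recompute the values of the proper ancestors, none of which has been processed yet. The value of an ancestor $y_0\cdots y_i$ is obtained from $y_i$ by replacing each child $y$ with the value of $y_0\cdots y_iy$.

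The final value of $y_0\cdots y_j$ is $\mathsf{top}_{k-j}(y_j)$. By (Monotonicity), the profile of its value contains $\mathsf{pr}(y_j)$ at all times. In particular, all values below the root are always admissible, and the value of the root is always a candidate.

The value of the root is admissible at the end but not at the start. Consider a move that makes it admissible. For the node of this move and for each of its ancestors, take the values after and before the move. These two values are distinct, since otherwise the value of the root would not change. So they form a pair. The pair at each proper ancestor extends the pair below it, because the recomputation only shifts one weight from the old value of the child to its new value.

We obtain a walk in $\mathcal G$ that ends in a critical vertex. If the move took place at depth $k$, the walk has $M^2$ edges and so contains a cycle. Otherwise, it starts in a rounding vertex. In both cases, Condition 2 fails. ∎

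### The Algorithm

Whether $\mathcal G$ has a given edge depends on how many distinct points of each profile are available as children. We therefore compute enough of them.

**Lemma 12.** *In double exponential time, one can compute a set $S$ of admissible points, with their profiles, such that for every non-empty $Q$, the set $S$ contains all points with profile $Q$ or at least $\theta$ of them.*

*Proof.* Start with $S=B$. Call a profile *full* if at least $\theta$ points in $S$ have it. Call a point *available* if it has at most $\beta+\theta$ children, all in $S$, and small weights. As long as some available point outside $S$ has a non-empty profile that is not full, add it to $S$.

At most $M\theta$ points are added, and each round inspects double exponentially many available points. Their profiles are computed by Lemma 7(c). Since $S$ stays closed under children, membership in $S$ is tested by comparing labels and weights.

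Suppose that, at the end, some $x\notin S$ has a non-empty profile that is not full. Give the points in $B$ rank $0$. If all children of a point outside $B$ have a rank, give it the least positive rank exceeding theirs. Every $\mathsf{top}_k(x)$ has a rank. For large $k$ and $g$, it has the same profile as $x$, by (2) and Lemma 7(c). It also lies outside $S$, since $x$ is not $\equiv_{k,g}$-equivalent to any member of this finite set.

We can thus choose a point $z\notin S$ of least rank whose profile $Q$ is non-empty and not full. Every child of $z$ is in $S$ or has a full profile. The point $z$ is not available, since otherwise it would have been added. We find $\theta$ available points with profile $Q$, tacitly making weights small by Lemma 10(b).

- Suppose that some child has a full profile $Q'$. Restrict $z$ to a kernel together with this child. Let $j$ of the remaining children have profile $Q'$, so that $1\le j\le\beta+1<\theta$. Map the remaining children injectively into $S$, preserving profiles. There are at least $\binom{\theta}{j}\ge\theta$ choices for the image of those $j$ children. They give different points, all with profile $Q$ by (Symmetry).
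- Suppose that all children are in $S$ and that there are more than $\beta+\theta$ of them. Restrict $z$ to a kernel together with one further child. There are at least $\theta$ choices.
- Otherwise, some weight of $z$ is not small, and we apply Lemma 10(c).

As $Q$ is not full, one of these points is outside $S$. This contradicts termination. ∎

We can now compute $\mathcal G$. Let $(z,z')$ extend $(x,x')$. Let $Y$ consist of $x$, $x'$, and kernels of $z$ and $z'$, so that $|Y|\le\theta$. Delete all children outside $Y$ from $z$ and $z'$. By Lemma 12, we can map $Y$ injectively into $S$, preserving profiles. Then make the weights small by Lemma 10(b), treating the four weights into $x,x'$ together and replacing each other weight in the same way in $z$ and $z'$. The result witnesses the same edge.

So every edge is witnessed by points that have small weights and at most $\theta$ children, all in $S$. The same argument applies to rounding vertices. Enumerating these points yields $\mathcal G$ and its rounding vertices in double exponential time, and Condition 2 of Lemma 11 is a reachability test.

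If the test succeeds, then $\mathcal V_{d,g}$ with $d=M^2+M$ and $g=\hat g_1$ is a uniform interpolant. By (A), it can be computed by testing each $\chi_c$ for satisfiability under $\mathcal O$. By (E), the number $N_k$ of $\equiv_{k,g}$-classes satisfies $N_{k+1}\le2^{|\Sigma|}(g+1)^{pN_k}$. Hence $\mathcal V_{d,g}$ has size at most $\mathrm{Tower}(O(d)+\mathrm{poly}(n))$. Theorem 5 is proved.

## 5. Conservative Extensions, Concepts, and Definers

The objects computed in Section 4 also settle the other problems from Section 2.

**Theorem 13.** *For every $\mathcal L$ and for inputs in $\mathcal{ALCHQ}$, the following problems are 2ExpTime-complete:*

*(a) $\mathcal L(\Sigma)$-entailment between ontologies, as well as its special case of conservative extension in $\mathcal L$;*

*(b) existence of a uniform $\mathcal L(\Sigma)$ interpolant of a concept under an ontology.*

*Proof.* Hardness is Theorem 4.

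(a) The entailed RIs are compared directly. For CIs, we work with $\mathcal R=\emptyset$. By (A), $\mathcal O_1$ entails all $\mathcal L(\Sigma)$ CIs entailed by $\mathcal O_2$ iff every point that is admissible for $\mathcal O_1$ is admissible for $\mathcal O_2$.

Let $\mathsf{Tp}$ be the disjoint union of the sets of types of the two ontologies. A witness for a type of $\mathcal O_i$ uses the kinds and restrictions of $\mathcal O_i$, and $m$ and $K$ are taken over both ontologies. The profile of a point is now the disjoint union of its two profiles. The proofs of Lemmas 6, 7, and 10 treat one type or witness at a time and remain valid. The proofs of Lemmas 9 and 12 rely only on these lemmas. So we can compute all non-empty profiles, and check that none consists solely of types of $\mathcal O_1$.

(b) Add the subconcepts of the given concept $C_0$ to $\mathsf{sub}$. Call a profile, or a point that has it, *positive* if one of its types contains $C_0$. By the finite model property, $\mathcal O\models C_0\sqsubseteq E$ iff the $\mathcal L(\Sigma)$ concept $E$ holds at all positive points. By Lemma 7(c), every other point violates some such $E$. So $U$ is a uniform interpolant iff, among the admissible points, it holds exactly at the positive ones. Such a $U$ exists iff positivity of admissible points is invariant under some $\equiv_{d,g}$.

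Now call $(Q,Q')$ critical if $Q$ is positive and $Q'$ is non-empty but not positive. The proof of Lemma 11 applies with this invariance in place of locality. The only change is that we consider a move that makes the value of the root positive. ∎

The calculi in [5, 6] introduce definers, which can express recursive conditions such as the existence of an infinite path. We show that $\mathcal G$ also tells when definers suffice. Call a vertex $(Q,Q)$ *diagonal*.

**Theorem 14.** *Let $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCH}\}$. An $\mathcal{ALCHQ}$ ontology $\mathcal O$ has a uniform $\mathcal L(\Sigma)$ interpolant with definers iff no critical vertex of $\mathcal G$ is reachable from a cycle of diagonal vertices. Deciding this is 2ExpTime-complete.*

*Proof.* Call a non-empty profile *rich* if infinitely many points have it. We first show that $Q$ is rich iff $(Q,Q)$ is reachable from a cycle of diagonal vertices.

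If it is so reachable, then following long walks yields distinct points with profile $Q$ that agree to any given depth. Hence $Q$ is rich. Conversely, let $Q$ be rich. There are only finitely many labels and weights, so some point with profile $Q$ has a child with a rich profile $Q'$. Replacing this child by a point of profile $Q'$ that is not yet a child witnesses an edge from $(Q',Q')$ to $(Q,Q)$. Continuing backwards, we find the cycle.

It thus suffices to show that an interpolant with definers exists iff

> $(*)$ no critical vertex is reachable from a vertex $(Q,Q)$ with $Q$ rich.

Let $\mathcal V$ be such an interpolant. By (A), $\mathcal V$ and $\mathcal O$ have the same admissible points. The roles of $\mathcal V$ are in $\Sigma$, its RIs are in $\mathcal R$, and it does not count. In a witness for $\mathcal V$, we can therefore split each member $(h,t')$ into members whose role sets are generated by a single role. Such a member, generated by $s$, can be used at any index $i$ with $v_i(s)=1$ and $t'\in Q_i$. Hence the $\mathcal V$-profile of a point depends only on its label and, for each $s$, the set of $\mathcal V$-profiles of its $s$-children. In particular, extending a pair preserves equality of $\mathcal V$-profiles. If $Q$ is rich, then two distinct points with profile $Q$ have the same $\mathcal V$-profile. No walk followed from this pair can end in a critical vertex, which proves $(*)$.

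Now assume $(*)$. An *elementary context* is given by a label, finitely many weighted admissible children, and a further non-zero weight $v$. It maps $x$ to the point obtained by adding $x$ as a child with weight $v$. A *context* is a composition of elementary contexts. For admissible points, write $x\approx x'$ if every context maps both or neither of them to an admissible point.

If $x\not\approx x'$, then a shortest context separating them yields a walk from the profile of $(x,x')$ or $(x',x)$ to a critical vertex. By $(*)$, all points with the same rich profile are therefore equivalent, and $\approx$ has finitely many classes.

The *description* of a candidate consists of its label and, for each $s$, the set of classes of its $s$-children. Replacing children by equivalent ones, one at a time, changes neither whether a point is admissible nor its class. Candidates with the same description become equal when their children are replaced by fixed representatives of the classes. So if one of them is admissible, then all are, and they lie in the same class.

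Introduce a definer $A_c$ for each class $c$. Let $\mathcal V$ consist of $\mathcal R$ and of CIs stating that the $A_c$ partition the domain and that every element of $A_c$ has the description of some point in $c$. Descriptions are expressed using the concepts $\exists s.A_{c'}$. An admissible point and its descendants form a model of $\mathcal V$ when labeled with their classes.

Conversely, let $e$ be an element of $A_c$ in a finite model of $\mathcal V$. For every $j$, there is a point $e_j\in c$ that agrees with $e$ up to depth $j$. For $e_0$, take a point in $c$ with the description of $e$. For $e_{j+1}$, take the label of $e$ and replace each successor $e'$ with $e'_j$; this candidate again has the description of $e$. So $\mathcal V$ and $\mathcal O$ entail the same CIs over $\Sigma$.

If $\mathcal L=\mathcal{ALCH}$, they also entail the same RIs over $\Sigma$. Indeed, by unravelling, an $\mathcal{ALCH}$ ontology entails $s\sqsubseteq s'$ only if this follows from its RIs or it entails $\exists s.\top\sqsubseteq\bot$.

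This proves the criterion and the upper bound. For hardness, replace $Z$ by $\exists r.\top$ in the first CI of the reduction for Theorem 4. Add $r\sqsubseteq u$ and $r\sqsubseteq u'$, where $u'\in\Sigma$ and $r\notin\Sigma$. In the rejecting case, $\emptyset$ is still a uniform interpolant. In the accepting case, consider a point in $G$ whose only $s$-child is a finite certificate, whose only $u$-child is $y$, and whose only $u'$-child is $y'$, where $y$ and $y'$ are finite trees without $G$. It is admissible iff $y=y'$. For an interpolant $\mathcal V$ with definers, two distinct such $y,y'$ would have the same $\mathcal V$-profile, a contradiction. ∎

## 6. Conclusion

Uniform interpolant existence and conservative extensions are no harder in $\mathcal{ALCHQ}$ than in $\mathcal{ALC}$. Yet the smallest counting-free uniform interpolant can be a tower of double exponential height. The two facts are compatible because the interpolant may have to distinguish all points of a profile, whereas the decision procedure only has to count them up to an exponential threshold.

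Several questions remain. For interpolants in $\mathcal{ALCQ}$ and $\mathcal{ALCHQ}$, we have proved the tower upper bound but no matching lower bound, and we have not treated definers. Our argument builds points from their children, so it does not cover inverse roles. Finally, it would be useful to turn Theorem 14 into a test that forgetting tools can apply before they try to eliminate a role.

## A. Proof of Lemma 10

If $\mathcal L$ does not count, take $g_1=g_0$ and $\Theta=1$. So assume that $\mathcal L$ counts, and put $D=(p!)!$. Call two tuples over $\mathbb N\cup\{\omega\}$ *$c$-similar* if they have $\omega$ in the same places, their finite entries are congruent modulo $D$, and these entries satisfy the same linear inequalities with integer coefficients and constants of absolute value at most $c$. For $c\ge1$, a tuple that is $c$-similar to a non-zero weight is again a non-zero weight.

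**Claim.** *There is an exponential $c_0$ such that $c_0$-similar weights are interchangeable.*

Let $v,v'$ be $c_0$-similar, and let $\mu$ satisfy (Weight) for $v$. It suffices to find a multiset $\mu'$ that satisfies (Weight) for $v'$ and whose multiplicities agree with those of $\mu$ up to $m$. Keep all multiplicities that are below $m$ or equal to $\omega$. The latter account for the infinite coordinates and contribute to no finite one, so we restrict all vectors to the finite coordinates. Then
$$v=b+\sum_\kappa n_\kappa a_\kappa\qquad(n_\kappa\in\mathbb N).$$
Here $\kappa$ ranges over the kinds of finite multiplicity at least $m$, and $a_\kappa$ is the $0/1$ vector of the roles of $\kappa$. The vector $b$ is the contribution of all multiplicities cut off at $m$, so its entries are at most $mK$. We need a representation of $v'$ with the same $b$ and $a_\kappa$.

Choose the lexicographically least coefficients $n_\kappa$ that represent $v$. By Cramer's rule, a linearly dependent family of $0/1$ vectors has a non-trivial integer dependency with coefficients of absolute value at most $p!$. Hence the $a_\kappa$ with $n_\kappa\ge p!$ are linearly independent, since otherwise adding or subtracting a dependency would give a smaller representation. Call them $a_1,\dots,a_q$, with coefficients $n_1,\dots,n_q$. Add the remaining terms to $b$, obtaining a vector $b'$ with exponential entries.

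Again by Cramer's rule, there are an integer $1\le\delta\le p!$ and integer linear forms $f_j$ with exponential coefficients such that $\delta n_j=f_j(v-b')$. Thus $v$ satisfies
$$\delta\mid f_j(v-b'),\qquad f_j(v-b')\ge0,\qquad\delta\,(v-b')=\sum_jf_j(v-b')\,a_j.$$
Let $c_0$ be an exponential bound on the coefficients and constants of all conditions that can arise in this way. As $\delta$ divides $D$, the vector $v'$ satisfies the same conditions. The coefficients $f_j(v'-b')/\delta$ give the required representation, and the claim follows.

Put $g_1=g_0+p!\,(c_0+1)^p$.

**Part (a).** Let $[g_1^i,g_1^{i+1})$ be the interval used in rounding $v$. Consider the inequalities in the definition of $c_0$-similarity. Take those that $v$ satisfies, and replace each $f\le e$ that $v$ violates by $f\ge e+1$. Add equations that fix the coordinates of $v$ below $g_1^i$. This defines a polyhedron in the non-negative orthant that contains the finite part of $v$.

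By Cramer's rule, its vertices have entries at most $p!\,(c_0+1)^pg_1^i<g_1^{i+1}$, and its extreme rays have integer generators with entries below $g_1$. Every finite coordinate $v(s)\ge g_1^{i+1}$ therefore exceeds its value at all vertices. So some extreme ray is positive in $s$. Sum one such generator for each of these coordinates, and multiply by $D$.

The resulting vector $w$ has entries at most $pDg_1$. It is positive exactly in the coordinates changed by rounding, and zero elsewhere. All $v+jw$ with $j\in\mathbb N$ are $c_0$-similar to $v$, and hence interchangeable with it. Taking $j=g$ proves (a).

**Part (b).** We use the following consequence of [18, Theorem 17.1]. If an integer system $Ax\le b$ in $q$ variables has an integer solution, then it has one with entries of absolute value at most $(q+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $[A\ b]$.

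Write each finite entry of $(v_1,\dots,v_4)$ as a multiple of $D$ plus its residue. The $\hat g_1$-similarity class of the tuple is then described by such a system with at most $4p$ variables and double exponential entries. So it contains a tuple whose finite entries are bounded by a computable double exponential number $\Theta_0\ge\hat g_1$. By the claim, the new weights are interchangeable with the old ones. They agree with them up to $\hat g_1$, have $\omega$ in the same places, and satisfy the same linear equations with coefficients in $\{-1,0,1\}$ and constant $0$. Hence the listed equations are preserved in both directions. Put $\Theta=\Theta_0+\theta pDg_1$.

**Part (c).** A weight that is not small has a finite coordinate of at least $\hat g_1$. So does the weight $u$ obtained from it in the proof of (b), and therefore $\mathrm{rd}(u)\ne u$. Take the vector $w$ for $u$ from the proof of (a). The weights $u+jw$ with $0\le j<\theta$ are distinct, small, and interchangeable with the given weight. ∎
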